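# Stability of Fast NML Computation for Naive Bayes Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The normalizing term of the *Normalized Maximum Likelihood* (NML) distribution for a Naive Bayes model can be read off from a power of a generating function. The Miller formula computes it in $\mathcal O(n^2)$ operations for $n$ data vectors, but has been observed to break down in floating point arithmetic for some models. We determine these models, using the standard worst-case description of rounding errors and keeping the model fixed as $n$ grows. If there is at most one leaf, or there are two leaves of sizes $(2,2)$ or $(2,3)$, then $\mathcal O(\log n)$ guard bits suffice. In every other case the rescaled generating function has a unique zero of smallest modulus, which is simple and lies at a point $-\rho\in(-1,0)$, and $n\log_2(1/\rho)+\mathcal O(\log n)$ guard bits are necessary and sufficient. With five or more leaves, the loss per data vector is within 2.5 bits of the uncompressed length of its leaf values. The same dichotomy decides whether the normalizing terms stay positive when the number of classes is made fractional.

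## 1 Introduction

The *Minimum Description Length* principle compares statistical model classes by how well they compress the observed data. The code usually attached to a model class is given by the *normalized maximum likelihood* (NML) distribution [13, 16]. To use this code, one has to evaluate a normalizing term, which is a sum over all data sets of the observed size $n$.

For a single multinomial variable, the sum can be computed in linear time [6], and to a fixed precision in sublinear time [10]. For a Naive Bayes model with $L$ classes, Kontkanen et al. [7] gave an $\mathcal O(n^2\log L)$ algorithm. Mononen and Myllymäki [9] showed that the task amounts to raising one *basic series* to the power $L$, and removed the factor $\log L$ with the Miller formula. They also reported that for some of the basic series they tested, rounding errors quickly destroyed the result. To our knowledge, nobody has asked which series these are.

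The general danger is known. Panjer and Wang [12] showed that the analogous recursion for compound binomial distributions is unstable, and Navarrete and Viswanath [11] analyzed rounding errors in the inversion of power series. Such results do not tell what happens for a given Naive Bayes model. That depends on the zeros of the basic series, for which no closed form is known once there are two leaves.

In this paper we classify all Naive Bayes models. The basic series is free of zeros in its open disc of convergence exactly when there is at most one leaf, or the leaf sizes are $(2,2)$ or $(2,3)$. In all other cases its zero of smallest modulus is unique, simple and negative. For each fixed model, this determines the worst-case precision needed by the Miller formula to within $\mathcal O(\log n)$ bits. With twenty binary leaves, for example, the requirement grows by about 18.56 bits per data vector. The proof rests on a structural property of the multinomial normalizing term: adding one value to the variable multiplies the term by a complete Bernstein function of $n$.

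## 2 The Problem

Write $C_K(n)$ for the multinomial normalizing term,

$$C_K(n)=\sum_{h_1+\dots+h_K=n}\frac{n!}{h_1!\cdots h_K!}\prod_{k=1}^K\Big(\frac{h_k}{n}\Big)^{h_k},\qquad C_K(0)=1 .$$

It is known [5, 6] that

$$C_1(n)=1,\qquad C_2(n)=\frac{n!}{n^n}\sum_{k=0}^n\frac{n^k}{k!},\qquad C_{K+2}(n)=C_{K+1}(n)+\frac nK\,C_K(n). \tag{1}$$

Consider a Naive Bayes model whose root has $L$ values and whose leaves have $\mathbf K=(K_1,\dots,K_m)$ values, where $2\le K_1\le\dots\le K_m$. Put

$$p_n=\frac{n^ne^{-n}}{n!},\qquad a_n=p_n\prod_{i=1}^mC_{K_i}(n),\qquad F(z)=\sum_{n\ge0}a_nz^n .$$

This is the basic series of [9] with $z$ replaced by $z/e$. Since $p_n=\Theta(n^{-1/2})$ and $1\le C_K(n)\le(n+1)^K$, its radius of convergence is 1. Let $w_n(\alpha)=[z^n]F(z)^\alpha$. By [9, Theorem 1], the Naive Bayes normalizing term is

$$\mathcal C_{NB}(L,\mathbf K,n)=w_n(L)/p_n. \tag{2}$$

The *Miller formula* computes $w_n=w_n(L)$ from

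$$w_0=1,\qquad w_j=\frac1j\sum_{k=1}^j\big((L+1)k-j\big)\,a_k\,w_{j-k}. \tag{3}$$

We use the standard model of floating point arithmetic [3]. At a precision of $b$ bits, every input $a_k$ and the result of every operation is multiplied by a factor $1+\delta$, where $|\delta|\le u=2^{-b}$ and $\delta$ is otherwise arbitrary. The integer weights in (3) are exact, and there is no overflow or underflow. Relative errors in this model are not affected by our rescaling of $z$.

For $\ell\ge1$, let $b(n,\ell)$ be the least precision which guarantees that (3) delivers $w_n$ with relative error at most $2^{-\ell}$. Our task is to find $b(n,\ell)$. Throughout, $\mathbf K$ and $L$ are fixed, and implied constants may depend on them.

We call $\mathbf K$ *regular* if $m\le1$, $\mathbf K=(2,2)$ or $\mathbf K=(2,3)$, and *singular* otherwise. We write $\nabla f_n=f_n-f_{n-1}$, with $a_n=0$ for $n<0$. Products of sequences are taken termwise.

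## 3 Bernstein Functions and the Multinomial Normalizing Term

We first recall two classes of functions, and then show how the multinomial normalizing term is built from them.

### 3.1 Complete Bernstein Functions

A function $f$ on $(0,\infty)$ is *completely monotone* if $(-1)^kf^{(k)}\ge0$ for all $k\ge0$, or equivalently, if it is the Laplace transform of a positive measure. Sums, products and exponentials of such functions are again completely monotone. A *complete Bernstein function* is a finite function of the form

$$f(s)=c_0+c_1s+\int_{(0,\infty)}\frac{s}{s+x}\,d\sigma(x),\qquad s>0, \tag{4}$$

where $c_0,c_1\ge0$ and $\sigma$ is a positive measure. We need three facts.

- **(B1)** If $X$ is completely monotone and integrable near 0, then $s\int_0^\infty e^{-sy}X(y)\,dy$ is a complete Bernstein function with $c_0=X(\infty)$.
- **(B2)** If $f$ is a complete Bernstein function, then $f(s)/s$ is completely monotone, $f''\le0$, $f''(\infty)=0$, $f'''\ge0$ and $(sf)'''\le0$.
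- **(B3)** If $f\not\equiv0$ is a complete Bernstein function, then so is $s/f(s)$.

The first two follow directly from the integral representations. The third is [14, Proposition 7.1].

### 3.2 The Multinomial Normalizing Term in the Product Form

For $s>0$ define

$$C(s)=s\int_0^\infty e^{-sx}(1+x)^s\,dx,\qquad g(s)=s\int_{-1}^\infty e^{-sx}(1+x)^s\,dx=\frac{\Gamma(s+1)e^s}{s^s},$$

and let $p(s)=1/g(s)$. Then $p(n)=p_n$, and expanding $(1+x)^n$ shows that $C(n)=C_2(n)$. The next lemma uses a substitution of Watson [17], and we claim no novelty for it.

**Lemma 1.** *The functions $C(s)$, $g(s)$ and $sp(s)$ are complete Bernstein functions. Moreover, $C(0+)=1$, and $C(s)=\Theta(\sqrt s)$ as $s\to\infty$.*

*Proof.* For $y>0$, let $U(y)>0$ and $-V(y)\in(-1,0)$ be the two solutions $x$ of $x-\log(1+x)=y$. Then

$$C(s)=s\int_0^\infty e^{-sy}U'(y)\,dy,\qquad g(s)=C(s)+s\int_0^\infty e^{-sy}V'(y)\,dy,$$

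where $U'=1+1/U$ and $V'=1/V-1$. The positive function $X=1/U$ satisfies $-X'=X^2(1+X)$, and the positive function $X=V'$ satisfies $-X'=X(1+X)^2$. In both cases, by induction, $(-1)^kX^{(k)}$ is a polynomial in $X$ with nonnegative coefficients. Thus $U'$ and $V'$ are completely monotone, and (B1) and (B3) apply. The remaining claims follow from $U'(\infty)=1$ and from $U(y)\sim\sqrt{2y}$ as $y\to0$. □

The recurrence in (1) now carries this property to every number of values.

**Theorem 1.** *For every $K\ge1$ there is a complete Bernstein function $R_K$ with $R_K(n)=C_{K+1}(n)/C_K(n)$ for $n\ge1$. There is also a nonzero positive measure $\nu_K$ on $(0,1)$ such that*

$$\frac{C_{K+1}(n)}{C_K(n)}=1+\int_0^1(1-t^n)\,d\nu_K(t),\qquad n\ge0. \tag{5}$$

*Proof.* Put $R_1=C$ and

$$R_{K+1}(s)=1+\frac{s}{K\,R_K(s)}.$$

By (1), these functions have the required values at the integers. By Lemma 1, (B3) and induction, each is a complete Bernstein function with $R_K(0+)=1$ and $R_K(s)=\Theta(\sqrt s)$. Hence in (4) we have $c_0=1$, $c_1=0$ and $\sigma\ne0$. Substituting $s/(s+x)=\int_0^1(1-t^s)\,x\,t^{x-1}dt$ gives (5). □

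In particular, $C_K=R_1\cdots R_{K-1}$ is a product of positive concave functions, so it is log-concave in $n$.

### 3.3 Ramanujan's Approximation

Six small models will need explicit estimates. Binet's formula for the gamma function gives

$$g(s)=\sqrt{2\pi s}\;e^{\mu(s)},$$

where $\mu$ is the Laplace transform of a function with values in $[0,\frac1{12}]$.

Ramanujan's sequence $\theta_n$ is defined by $e^n/2=\sum_{k<n}n^k/k!+\theta_nn^n/n!$. Put $\kappa=4/135$. Koumandos [8] proved that there is a probability measure $\Lambda$ on $(0,1)$ such that

$$n\big(\theta_n-\tfrac13\big)=\lambda(n),\qquad\text{where }\ \lambda(s)=\kappa\int_0^1(1-t^s)\,d\Lambda(t);$$

see also [1, Eq. (2.2)]. We set

$$\omega=\kappa-\lambda,\qquad \vartheta=\lambda/s,\qquad \tau=\tfrac23-\vartheta .$$

Then $\omega$ is completely monotone. Since $(1-t^s)/s=\int_0^{-\log t}e^{-sy}dy$, the function $\vartheta$ is the Laplace transform of a function with values in $[0,\kappa]$.

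By (1), $C_2=g/2+\tau$ at the positive integers. Therefore $pC_2$ and $pC_2^2$ agree there with

$$q=\tfrac12+p\tau\qquad\text{and}\qquad r=\tfrac14g+\tau+p\tau^2 .$$

The recurrence in (1) now gives Table 1.

**Table 1.** The coefficients of six basic series.

| $\mathbf K$ | $a_n$ for $n\ge1$ | $ea_1$ | $e^2a_2$ | $e^3a_3$ | $e^4a_4$ |
|---|---|---|---|---|---|
| (2,2) | $r$ | 4 | 25/2 | 338/9 | 10609/96 |
| (2,3) | $r+nq$ | 6 | 45/2 | 689/9 | 7931/32 |
| (2,4) | $r+nq+\frac12nr$ | 8 | 35 | 1196/9 | 45011/96 |
| (2,5) | $r+nq+\frac56nr+\frac13n^2q$ | 10 | 50 | 1885/9 | 76735/96 |
| (3,3) | $r+2nq+n^2p$ | 9 | 81/2 | 2809/18 | 17787/32 |
| (2,2,2) | $\frac18g^2+\frac34g\tau+\frac32\tau^2+p\tau^3$ | 8 | 125/4 | 8788/81 | 1092727/3072 |

## 4 Zeros of the Basic Series

We begin with the regular models. We then find a property that survives when a model is enlarged, and verify it for enough small models to reach all the others.

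### 4.1 The Regular Models

**Lemma 2.** *If $\mathbf K$ is regular, then $[z^n]\log F(z)>0$ for all $n\ge1$.*

*Proof.* For $m\le1$ this is classical [5, 6]. In that case $F(z)=(1-T(z/e))^{-K}$, where $T(z)=\sum_{n\ge1}n^{n-1}z^n/n!$, and $K$ is the size of the leaf, or 1 if there is none.

For the other two models, we first show that on $s\ge2$,

$$r\text{ and }sp\tau\text{ are strictly concave},\qquad sr\text{ and }s^2p\tau\text{ are strictly convex}. \tag{6}$$

If $f$ is a positive multiple of $s^\beta e^{\psi(s)}$, then

$$Q(f):=s^2f''/f=(\beta+s\psi')^2-\beta+s^2\psi''.$$

For $s\ge2$, the Laplace representations in Section 3.3 give

$$0\le-s\mu'\le\tfrac1{24},\qquad 0\le s^2\mu''\le\tfrac1{12},$$
$$0.65\le\tau\le\tfrac23,\qquad 0\le s\tau'\le\tfrac\kappa2,\qquad 0\le-s^2\tau''\le\kappa .$$

Taking $\psi=\mu$, we get $Q(g)\le-\frac16$ and $Q(sg)\ge0.6$. Taking $\psi=-\mu+k\log\tau$ with $k\in\{1,2\}$, we have $0\le s\psi'\le0.09$ and $-0.18\le s^2\psi''\le0$. Therefore

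$$Q(p\tau^k)\le\tfrac34,\qquad -0.43\le Q(sp\tau^k)<0,\qquad Q(s^2p\tau^k)>0 .$$

This proves the claims for $sp\tau$ and $s^2p\tau$. Next, $\tau$ is concave, $s\tau=\frac23s-\lambda$ is convex, and $g/p=g^2\ge4\pi$. Hence

$$s^2r''\le-\frac g{24}+\frac p3<0,\qquad s\,(sr)''\ge0.15\,g-0.2\,p>0,$$

which completes the proof of (6).

Write $(1-z)^2F(z)=1-\sum_{n\ge1}d_nz^n$. Let $\bar a_n=a_n$ for $(2,2)$ and $\bar a_n=a_n-n/2$ for $(2,3)$. For $n\ge1$, these sequences are $r$ and $r+np\tau$. We have $d_n=-\nabla^2\bar a_n$ for $n\ge2$, so (6) gives $d_n>0$ for $n\ge4$. As $\bar a_n=\Theta(\sqrt n)$, concavity also gives $\nabla\bar a_n\to0$. Thus $\sum_{k\ge n}d_k=\nabla\bar a_{n-1}$ for $n\ge2$. Table 1 yields the following rounded values.

| $\mathbf K$ | $d_1$ | $d_2$ | $d_3$ | $\sum_{k\ge3}d_k$ |
|---|---|---|---|---|
| (2,2) | 0.5285 | 0.2513 | 0.0421 | 0.2202 |
| (2,3) | −0.2073 | 0.3695 | 0.0713 | 0.3378 |

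The sum $\sum_{k\ge1}|d_k|=|2-a_1|+\nabla\bar a_1$ equals exactly 1 in the first case, and $12/e-7/2<1$ in the second. Furthermore,

$$nd_n<2\sum_{k\ge n}d_k,\qquad n\ge2. \tag{7}$$

For $n=2,3$ this is seen from the values above. For $n\ge4$ it follows from (6), because $\nabla^2(n\bar a)_n=-nd_n+2\nabla\bar a_{n-1}$.

Finally, let $\xi_n=-n[z^n]\log(1-\sum_kd_kz^k)$, so that

$$\xi_n=nd_n+\sum_{k=1}^{n-1}d_k\xi_{n-k}.$$

We have $|\xi_1|<2$. If $|\xi_j|<2$ for all $j<n$, then (7) gives $|\xi_n|<2\sum_k|d_k|\le2$. Hence $n[z^n]\log F=2-\xi_n>0$ for all $n\ge1$. □

### 4.2 Enlarging a Model

We say that $F$ has the *leading zero* $-\rho$ if $0<\rho<1$, the point $-\rho$ is a simple zero of $F$, and $F$ has no other zero in $|z|\le\rho$. We call $F$ *alternating* if

$$H(x)=-\log F(-x)$$

has nonnegative coefficients. This sign pattern is familiar from the repulsive lattice gas, where it can also be proved by an induction on ratios of generating functions; see Scott and Sokal [15].

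We use the following standard observation twice.

**(Z)** *Let $J(x)=\sum_{n\ge1}J_nx^n$ have nonnegative coefficients, with $J_1>0$ or $J_2J_3>0$. Suppose that $J$ converges for $|x|<x_1$ and tends to infinity as $x\uparrow x_1$. Then $1-J$ has a simple zero $x_0\in(0,x_1)$, and no other zero in $|x|\le x_0$.*

Indeed, $J'>0$ on $(0,x_1)$, and $\operatorname{Re}J(x)<J(x_0)$ at every other point of the disc $|x|\le x_0$.

**Lemma 3.** *Let $\tilde F$ be the basic series obtained from $F$ by adding one value to a leaf, or by adding a binary leaf. If $F$ is alternating and has a leading zero, then the same holds for $\tilde F$.*

*Proof.* Both operations multiply $a_n$ by $C_{K+1}(n)/C_K(n)$ for some $K\ge1$. By (5),

$$\tilde F(z)=F(z)+\int_0^1\big(F(z)-F(tz)\big)\,d\nu_K(t),\qquad |z|<1. \tag{8}$$

Let $-\rho$ be the leading zero of $F$. For $0\le x<\rho$ we obtain

$$\tilde F(-x)=F(-x)\big(1-J(x)\big),\qquad J(x)=\int_0^1\Big(e^{H(x)-H(tx)}-1\Big)\,d\nu_K(t).$$

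For each $t\in(0,1)$, the series $H(x)-H(tx)$ has nonnegative coefficients, and hence so does the integrand. By Tonelli's theorem, $J$ is a power series with nonnegative coefficients that converges for $|x|<\rho$. The factorization therefore holds throughout this disc.

We have $J_1=a_1\int(1-t)\,d\nu_K>0$. As $x\uparrow\rho$, the integrand $F(-tx)/F(-x)-1$ increases to infinity for every $t$, so $J(x)\to\infty$. By (Z), $\tilde F$ has a leading zero. It is alternating because $-\log\tilde F(-x)=H(x)+\sum_{k\ge1}J(x)^k/k$. □

### 4.3 Four Small Singular Models

**Lemma 4.** *The basic series of $(2,4)$, $(2,5)$, $(3,3)$ and $(2,2,2)$ have leading zeros. The last three are alternating.*

*Proof.* We first bound the third differences of $a_n$, and then factor $F$.

*Step 1: third differences.* For a sequence $f$, put

$$S(f)=\sum_{n\ge5}\max(\nabla^3f_n,0).$$

This functional is subadditive and positively homogeneous, and it vanishes on quadratic polynomials. We use three rules.

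(i) By Lemma 1 and (B2), $S$ vanishes on $p$, $ng$, $n^2p$ and $-np$. By telescoping,

$$S(g)=-\nabla^2g_4<0.114,\qquad S(np)=-\nabla^2(np)_4<0.0215 .$$

(ii) If $f$ is completely monotone, then $\nabla^3(nf)_n=n\nabla^3f_n+3\nabla^2f_{n-1}\le3\nabla^2f_{n-1}$. Hence $S(nf)\le3(f_2-f_3)$.

(iii) If $f_n=\int_{[0,1]}t^{n-1}d\sigma(t)$ for $n\ge1$, with $\sigma$ a finite signed measure, let $\|f\|$ be the total variation of $\sigma$. This norm is submultiplicative, and it equals $f_1$ for completely monotone $f$. Summing a geometric series gives

$$S(f)\le\int t(1-t)^2\,d|\sigma|\le\tfrac4{27}\|f\| .$$

From $\lambda(1)=e/2-4/3$ we get

$$\|\vartheta\|<0.026,\qquad\|\omega\|<0.004,\qquad\|\lambda\|<0.034,\qquad\|\tau\|<0.693 .$$

Also $\|p\|<0.368$ and $\|g/n\|=e$. The sequence $\chi=1+p(\frac43-\vartheta)$ has $\|\chi\|<1.51$. The three rules now give

$$\begin{aligned}
r&=\tfrac14g+\tfrac23+\tfrac49p-\vartheta\chi, & S(r)&<0.0344,\\
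nr&=\tfrac14ng+\tfrac23n+\tfrac49np-\lambda\chi, & S(nr)&<0.0172,\\
nq&=\tfrac12n+\tfrac23np-\lambda p, & S(nq)&<0.0162,\\
n^2q&=\tfrac12n^2+\tfrac23n^2p-\kappa np+n\omega p,\qquad & S(n^2q)&\le3\omega_1p_1<0.005 .
\end{aligned}$$

Together with Table 1, these give the first three bounds on $S(a)$ in Table 2 below.

For $(2,2,2)$, write

$$a=\tfrac18g^2+\tfrac12g+\tfrac23+\Big[p\tau^3-\tfrac34\lambda\,\frac gn-\tfrac32\vartheta\big(\tfrac43-\vartheta\big)\Big].$$

The bracket has norm less than $0.25$. The sequence $g^2/n=2\pi e^{2\mu}$ is completely monotone, so (ii) gives $S(g^2)\le3(g_2^2/2-g_3^2/3)<0.552$. Hence $S(a)<0.069+0.057+0.038<0.17$.

*Step 2: a factorization.* Define $G_n$ by

$$\frac{(1+x)^3F(-x)}{1-x^2}=1-\sum_{n\ge1}G_nx^n .$$

Explicitly,

$$G_n=(-1)^{n-1}\sum_{\substack{0\le j\le n\\ j\equiv n\ (\mathrm{mod}\ 2)}}\nabla^3a_j . \tag{9}$$

Let $S=S(a)$ and $S^-=\sum_{n\ge5}\max(-\nabla^3a_n,0)$. Since $S$ is finite, $\nabla^2a_n$ tends to $\nabla^2a_4+S-S^-\in[-\infty,\infty)$. This limit is nonnegative because $a_n>0$ for all $n$. Since $\nabla^2a_4=G_3-G_4$, we get $S^-\le S+G_3-G_4$.

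By (9), $G_n$ lies in $[G_3-S^-,G_3+S]$ for odd $n\ge3$, and in $[G_4-S,G_4+S^-]$ for even $n\ge4$. In both cases,

$$G_4-S\le G_n\le G_3+S .$$

Computing $G_1,\dots,G_4$ from Table 1, we obtain Table 2.

**Table 2.** Rounded values of $G_1,\dots,G_4$, and the resulting bounds.

| $\mathbf K$ | $G_1$ | $G_2$ | $G_3$ | $G_4$ | $S(a)$ is below | all $G_n$, $n\ge2$, lie in |
|---|---|---|---|---|---|---|
| (2,4) | −0.0570 | 0.0924 | 0.1781 | 0.0861 | 0.06 | [0.026, 0.24] |
| (2,5) | 0.6788 | 0.2696 | 0.8425 | 0.2909 | 0.07 | [0.22, 0.92] |
| (3,3) | 0.3109 | 0.4517 | 0.5700 | 0.4474 | 0.07 | [0.37, 0.65] |
| (2,2,2) | −0.0570 | 0.5999 | 0.4860 | 0.5450 | 0.17 | [0.37, 0.66] |

Put $c=\max(-G_1,0)$, which is either 0 or $3-8/e<0.057$. Define $J$ by

$$F(-x)=\frac{(1-x)(1+cx)}{(1+x)^2}\,\big(1-J(x)\big). \tag{10}$$

Then $J_1=G_1+c\ge0$, $J_2=G_2$, and $J_n=G_n-cJ_{n-1}$ for $n\ge3$. By induction, $J_n\le G_n$ for $n\ge2$, and $J_n$ is at least $0.01$, $0.22$, $0.37$ and $0.33$ in the four respective cases. Thus (Z) applies with $x_1=1$, and $F$ has a leading zero.

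*Step 3: signs.* Taking logarithms in (10), we get

$$n[x^n]H(x)\ge1+(-1)^{n-1}(2-c^n)+nJ_n .$$

This is positive for odd $n$, and at least $nJ_n-1$ for even $n$. For the last three models, $J_4>\frac14$ and $J_n>\frac16$ for $n\ge6$, so only $n=2$ remains. There $2[x^2]H=a_1^2-2a_2$. By Table 1, this equals exactly $0$, $0$ and $\frac32e^{-2}$, respectively. □

### 4.4 The Classification

Put

$$P=\prod_{i=1}^mK_i,\qquad \eta=\prod_{i=1}^m\frac{K_i+3}{4K_i}\le\Big(\frac58\Big)^m .$$

**Theorem 2.** *If $\mathbf K$ is regular, then $F$ has no zeros in $|z|<1$. If $\mathbf K$ is singular, then $F$ has a leading zero $-\rho$ with the following properties.*

1. *The number $\rho$ strictly decreases whenever a leaf is enlarged or added.*
2. *We have $\rho>e/P$.*
3. *If $\eta\le\frac18$, in particular if $m\ge5$, then $\rho\le(1+8\eta)\,e/P$.*

*Proof.* In the regular case, Lemma 2 and $F=\exp(\log F)$ give $0<[z^n]\log F\le a_n$. So $\log F$ converges in the unit disc, and $F$ has no zeros there.

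Every singular list other than $(2,4)$ is reached from $(2,5)$, $(3,3)$ or $(2,2,2)$ by the operations of Lemma 3. Lemmas 3 and 4 therefore give a leading zero in all singular cases. By (8), $\tilde F(-\rho)=-\int F(-t\rho)\,d\nu_K<0$, which proves the first property.

For the bounds, let $v_n=a_n(e/P)^n$. As $C_K(1)=K$ and $C_K(2)=K(K+3)/4$, we have $v_0=v_1=1$ and $v_2=2\eta$. The sequence $p_n$ decreases and each $C_K$ is log-concave, so

$$v_{n+1}/v_n\le e\eta,\qquad n\ge1 .$$

A singular list has $\eta\le35/128<1/e$. Pairing consecutive terms then shows that $F(-ex/P)=\sum_nv_n(-x)^n$ is positive for $0\le x\le1$. This is the second property.

If $\eta\le\frac18$, take $x=1+8\eta\le2$. The terms $v_nx^n$ decrease from $n=1$ on, so the sum is at most $1-x+2\eta x^2\le0$. This is the third property. □

Numerically, $\rho$ is about $0.90$, $0.64$, $0.69$ and $0.73$ for the four models of Table 2. We do not use these values below.

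## 5 Computation of Powers of the Basic Series

In the singular case we can write $F(z)=(1+z/\rho)M(z)$, where $M$ is analytic and free of zeros in a disc of radius larger than $\rho$, and $M(-\rho)>0$.

We use a standard transfer result [2, Theorem VI.12]. If $f_{n-1}/f_n\to-\rho$, and $N$ is analytic in such a disc with $N(-\rho)\ne0$, then $[z^n]\,N(z)\sum_kf_kz^k\sim N(-\rho)f_n$. For real $\alpha\notin\{0,1,2,\dots\}$ and integers $L\ge1$, it gives

$$w_n(\alpha)\sim\frac{M(-\rho)^\alpha}{\Gamma(-\alpha)}\,(-\rho)^{-n}\,n^{-\alpha-1}, \tag{11}$$

$$\big|[z^n]\,F(z)^L\log(1+z/\rho)\big|\sim L!\,M(-\rho)^L\,\rho^{-n}\,n^{-L-1}. \tag{12}$$

In contrast, the coefficients we want to compute are of polynomial size for every $\mathbf K$:

$$p_n\le w_n(L)\le n^{\mathcal O(1)}. \tag{13}$$

### 5.1 Fractional Numbers of Classes

The Miller formula accepts any real exponent. Accordingly, (2) extends the normalizing term to a polynomial $\mathcal C_{NB}(\alpha,\mathbf K,n)$ of degree $n$ in $\alpha$. The positive exponents for which all these terms are nonnegative form the index set of an exponential dispersion model in the sense of Jørgensen [4]. We can now identify this set.

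**Theorem 3.** *If $\mathbf K$ is regular, then $\mathcal C_{NB}(\alpha,\mathbf K,n)>0$ for all $\alpha>0$ and all $n$. If $\mathbf K$ is singular, then the following hold.*

1. *The terms $\mathcal C_{NB}(\alpha,\mathbf K,n)$ are nonnegative for all $n$ if and only if $\alpha\in\{0,1,2,\dots\}$.*
2. *For each fixed integer $L\ge1$ and all large $n$, the polynomial $\mathcal C_{NB}(\,\cdot\,,\mathbf K,n)$ has a real root within distance $\rho^nn^{\mathcal O(1)}$ of $L$.*

*Proof.* The regular case follows from Lemma 2 and $F^\alpha=\exp(\alpha\log F)$. In the singular case, nonnegative integer powers of $F$ clearly have nonnegative coefficients. For every other real exponent, (11) shows that the signs eventually alternate.

For the second claim, note that $w_n'(L)=[z^n]F^L\log F$. The function $F^L\log M$ is analytic beyond $|z|=\rho$, so (12) gives $|w_n'(L)|=\Theta(\rho^{-n}n^{-L-1})$. For real $\alpha$ with $|\alpha-L|\le\frac12$, the functions $F^\alpha\log^2F$ are uniformly bounded in $|z|<\rho$. Cauchy's estimate then gives $w_n''(\alpha)=\mathcal O(\rho^{-n})$.

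Let $h=2w_n(L)/|w_n'(L)|$, which is at most $\rho^nn^{\mathcal O(1)}$ by (13). On $[L-h,L+h]$, the derivative $w_n'$ differs from $w_n'(L)$ by at most $n^{\mathcal O(1)}$. For large $n$ this is less than $|w_n'(L)|/2$. Hence $w_n$ changes sign in the interval. □

For a singular model, the Miller formula thus evaluates a polynomial exponentially close to one of its roots. We next measure what this costs.

### 5.2 The Precision of the Algorithm

**Theorem 4.** *Fix $\mathbf K$ and an integer $L\ge1$. In the standard model of floating point arithmetic, for $n\ge2$ and uniformly in $\ell\ge1$,*

$$b(n,\ell)=\begin{cases}\ell+\mathcal O(\log n)&\text{if }\mathbf K\text{ is regular},\\[2pt] \ell+n\log_2(1/\rho)+\mathcal O(\log n)&\text{if }\mathbf K\text{ is singular}.\end{cases}$$

*If $m\ge5$, then $\log_2P-\log_2(2e)\le\log_2(1/\rho)<\log_2P-\log_2e$.*

*Proof.* The last statement follows from Theorem 2. For the rest, put $\rho=1$ in the regular case. Let $\hat W=\sum_j\hat w_jz^j$ be the computed series, and define the residuals

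$$E_j=j\hat w_j-\sum_{k=1}^j\big((L+1)k-j\big)a_k\hat w_{j-k}.$$

Then $z(F\hat W'-LF'\hat W)=\sum_{j\ge1}E_jz^j$. Dividing by $zF^{L+1}$ and integrating formally, we get

$$\hat W-F^L=\sum_{j\ge1}E_j\Phi_j,\qquad \Phi_j(z)=F(z)^L\int_0^z\frac{\zeta^{j-1}}{F(\zeta)^{L+1}}\,d\zeta . \tag{14}$$

*Upper bound.* For $k\le n$ we have $|[z^k]F^{-L-1}|\le n^{\mathcal O(1)}\rho^{-k}$. In the singular case this follows from (11). In the regular case, Lemma 2 shows that $F^{-L-1}$ is dominated coefficientwise by $F^{L+1}$. With (13), it follows that

$$|[z^i]\Phi_j|\le n^{\mathcal O(1)}\rho^{\,j-i},\qquad j\le i\le n,$$

while $[z^i]\Phi_j=0$ for $i<j$.

Each term of (3) is affected by at most $j+3$ roundings, and its weight is at most $Lj$ in absolute value. So if $(n+3)u\le1$, then for $j\le n$,

$$|E_j|\le2Lj(j+3)\,u\sum_{k=1}^ja_k|\hat w_{j-k}| .$$

Let $D=\max_{i\le n}\rho^i|\hat w_i-w_i|$. The last inequality gives $\rho^j|E_j|\le un^{\mathcal O(1)}(1+D)$. By (14), $D\le un^A(1+D)$ for some constant $A$. Thus $D\le2un^A$ as soon as $un^A\le\frac12$. The relative error of $\hat w_n$ is then at most $2un^A\rho^{-n}/p_n$, which proves the upper bound.

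*Lower bound.* The last rounding alone forces $b(n,\ell)\ge\ell$, which settles the regular case.

In the singular case, the integrand in (14) has a pole of order exactly $L+1$ at $-\rho$. If the principal part of $F^{-L-1}$ there is $\sum_{i=0}^L\gamma_i(\zeta+\rho)^{-i-1}$, with $\gamma_L\ne0$, then the residue of the integrand is

$$\Pi_j=(-\rho)^{j-1}\sum_{i=0}^L\gamma_i\binom{j-1}{i}(-\rho)^{-i}.$$

The sum is a polynomial of degree $L$ in $j$, so $\Pi_j$ vanishes for at most $L$ indices. Fix any other index $j\ge1$.

The integral in (14) is the sum of $\Pi_j\log(1+z/\rho)$ and a function with a pole of order $L$ at $-\rho$. The factor $F^L$ cancels this pole. Hence $\Phi_j-\Pi_jF^L\log(1+z/\rho)$ is analytic beyond $|z|=\rho$, and (12) gives

$$|[z^n]\Phi_j|=\Theta(\rho^{-n}n^{-L-1}).$$

Now let the division that produces $\hat w_j$ have relative error $\delta$, and let everything else be exact. The only nonzero residual is $E_j=jw_j\delta$, so

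$$|\hat w_n-w_n|=|\delta|\cdot\Theta(\rho^{-n}n^{-L-1}). \tag{15}$$

Taking $\delta=u$ and using (13) proves the lower bound. □

The lower bound needs only one rounding error, at any fixed step outside a set of at most $L$ steps. It also survives random rounding. Suppose that the inputs are exact, and that the errors of the operations are independent, with mean zero and variance of order $u^2$. Conditioned on the error $\delta$ above, the expectations of the $\hat w_i$ obey (3) with that single error. By Jensen's inequality and (15), the root mean square error of $\hat w_n$ is $\Omega(u\rho^{-n}n^{-L-1})$.

The identity $F^L=\exp(L\log F)$, which underlies the FFT method discussed in [9], meets the same obstacle. For a singular model, $|[z^n]\log F|\sim\rho^{-n}/n$. A relative error $u$ in this one coefficient changes $w_n$ by $\Theta(u\rho^{-n}/n)$, even if the exponential is then computed exactly.

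The older method of [7] forms the power by adding and multiplying positive numbers only, so for fixed $L$ it needs just $\ell+\mathcal O(\log n)$ bits. Theorem 4 thus confirms the caution expressed in [9], and shows that it applies to every model with three or more leaves.

## 6 Concluding Remarks

We showed that three properties of a Naive Bayes model are equivalent:

- its basic series has no zeros in the open disc of convergence;
- its normalizing terms are positive for every positive real number of classes;
- for a fixed number of classes, the Miller formula needs only logarithmically many guard bits in the worst case.

They hold exactly when there is at most one leaf, or the leaf sizes are $(2,2)$ or $(2,3)$. For all other models, the required precision grows linearly in the data size, at a rate set by one simple negative zero. With many leaves this rate is close to $\log_2P-\log_2e$. Each number in the computation must then be nearly as long as the uncompressed leaf data whose code length is being computed.

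Two questions remain open. Our lower bounds concern worst-case or independent random rounding errors, and we have not proved one for the particular errors made by rounding to nearest. We have also kept $L$ fixed. For $n\le L+1$ all weights in (3) are nonnegative and no cancellation occurs, so it would be interesting to locate the onset of the instability when $L$ grows with $n$.
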